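# A Multi-class Support Vector Machine for the Geometric Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary support vector machine (SVM) learns from $O(1/\gamma^2)$ examples if the data lie in the unit ball of the feature space and keep distance $\gamma$ from a separating hyperplane. We ask which multi-class SVM has the corresponding property for the geometric margin, the distance to the decision boundary of a linear classifier with $d$ classes.

We construct such a machine. It solves a single convex problem in which pairwise classifiers are coupled through a learned label kernel. For features in the unit ball and hyperparameters chosen for the scale $\gamma$, its expected risk on $\ell$ examples is at most four times the best geometric hinge risk at that scale plus $O(d\log^2 d/(\gamma^2\ell))$. The bound requires no separability and involves neither the dimension nor the norms of the weight vectors. On separable problems it is minimax optimal up to the factor $\log^2d$. The machine competes with every large-margin label tree without knowing the tree. With a universal kernel and suitable hyperparameters it is universally consistent.

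The established machines admit no such guarantee. For fixed $\delta\in(0,1)$, large $d$, and every $\ell\le 2^{d^{1-\delta}}$, we give a noise-free problem with geometric margin $1/20$ on which the Weston & Watkins, Crammer & Singer, Lee, Lin, & Wahba, and one-vs-all SVMs have expected risk at least $\delta^4/300$. This holds for the given kernel, without offset terms, and for every regularization parameter. Under the same conditions, one-vs-one SVMs need of the order of $d^2$ examples.

**Keywords:** support vector machines, multi-class classification, geometric margin, sample complexity, consistency

## 1. Introduction

The binary SVM (Cortes and Vapnik, 1995) turns a geometric property into a statistical guarantee. If most data points are far from the decision boundary of some linear classifier, then a convex program finds a good hypothesis from few examples, whatever the dimension. For more than two classes there are many competing formulations, among them those of Weston and Watkins (1999, WW), Crammer and Singer (2002, CS), and Lee et al. (2004, LLW), as well as the one-vs-all (OVA) and one-vs-one (OVO) schemes.

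Doğan et al. (2016) describe nine machines in terms of margin functions and aggregation operators. They observe that neither geometry nor learning theory singles out one extension, and that the available generalization bounds do not tell the candidates apart. Their experiments also show that Fisher consistent machines can fail on problems that a linear classifier solves perfectly.

All nine machines regularize the sum $\sum_c\|w_c\|^2$ of the squared class-wise weight vectors. The distance of a point to the boundary between classes $a$ and $b$, however, is a score difference divided by $\|w_a-w_b\|$, and these denominators can differ exponentially between pairs. We show that the mismatch is severe: all nine machines can need almost exponentially many examples in $d$ when the geometric margin is constant (Theorem 11). Our main result is a convex soft-margin machine for which a nearly linear number suffices (Theorem 9).

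Most earlier bounds compare the score differences with a common norm of all weight vectors (e.g., Guermeur, 2007; Lei et al., 2019). The geometric margin does not control that ratio. Tatsumi and Tanino (2014) and Nie et al. (2024) propose machines aimed at pairwise geometric margins, but we know of no guarantee for them in terms of the geometric margin alone. The analysis of pairwise classifiers by Platt et al. (2000) does give such a guarantee, with a quadratic dependence on $d$.

Daniely et al. (2012) show that linear multi-class classifiers contain label trees, and they bound the sample complexity in terms of the feature dimension. On exactly separable data, their bound can be combined with a random projection (Arriaga and Vempala, 2006) and linear programming to obtain a sample size nearly linear in $d$. That procedure solves a feasibility problem and gives no soft-margin guarantee. To our knowledge, Theorem 9 is the first guarantee for an efficient learner that competes with the geometric hinge risk at a subquadratic sample size.

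The machine and its analysis draw on several existing ideas:

- The loss is a pairwise variant of the consistent hinge losses of Fathony et al. (2016), Duchi et al. (2018), and Tan and Zhang (2022).
- The regularizer combines the matrix-fractional penalty of Argyriou et al. (2008) with the log-determinant, which Christiano (2014) used for online learning.
- For a one-dimensional feature space, our factorization reduces to the decomposition of ranking matrices used by Hazan et al. (2012). In general, the normalized differences of weight vectors form the symbol of a Riesz–Schur transform (González-Pérez et al., 2024). To factorize them, we adapt to matrices the obstacle problem that Ouyang et al. (2026) introduced for the Euclidean Riesz transform.
- The risk bound is a leave-one-out argument in the style of Bousquet and Elisseeff (2002) and Zhang (2003).

Section 2 defines the margin, the loss, and the new machine. Section 3 proves its risk bound and consistency. Section 4 gives lower bounds for the existing machines and for arbitrary learners, and Section 5 concludes.

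## 2. A Framework for Geometric Margins

Let $Y=\{1,\dots,d\}$ with $d\ge2$, and set $m=\lceil\log_2d\rceil$. The training data $(x_1,y_1),\dots,(x_\ell,y_\ell)$ are drawn i.i.d. from a distribution $P$ on $X\times Y$. We fix a measurable feature map $\phi$ into a separable real Hilbert space $\mathcal H$ and assume $\|\phi(x)\|\le1$ throughout. The 0-1 risk of a hypothesis $h$ is $\mathcal R(h)$, and the Bayes risk is $\mathcal R^*$. Ties are broken in favor of the smallest index. We write $[t]_+=\max\{0,t\}$ and use $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm.

### 2.1 Margin Functions

Pairwise distinct weight vectors $W=(w_1,\dots,w_d)$ define the linear classifier $x\mapsto\arg\max_c\langle w_c,\phi(x)\rangle$.

**Definition 1 (geometric margin)** *The array $U^W$ of unit normals and the geometric margin of $W$ are*

$$u^W_{ab}=\frac{w_a-w_b}{\|w_a-w_b\|}\quad(u^W_{aa}=0),\qquad \rho_W(x,y)=\min_{c\ne y}\,\langle u^W_{yc},\phi(x)\rangle .$$

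*The geometric hinge risk at scale $\gamma>0$ is $\mathcal R_\gamma(W)=\mathbb E\,[1-\rho_W(x,y)/\gamma]_+$. We call $P$ $\gamma$-separable if $\mathcal R_\gamma(W)=0$ for some $W$.*

For a correctly classified point, $\rho_W(x,y)$ is exactly the distance from $\phi(x)$ to the decision boundary.

The definition covers the usual assumption that $\|w_c\|\le1$ and that the correct score leads by $2\gamma$. It also covers *label trees*. Consider a binary tree whose leaves are the $d$ classes, with a unit vector $v_t$ at each inner node $t$. Let $s_{t,y}=\pm1$ indicate the side of $t$ on which its descendant $y$ lies. The tree has margin $\gamma$ if almost surely $s_{t,y}\langle v_t,\phi(x)\rangle\ge\gamma$ for all ancestors $t$ of $y$. In the spirit of Daniely et al. (2012), set

$$w_a=\sum_{t\text{ ancestor of }a}s_{t,a}\,\epsilon^{\operatorname{depth}(t)}v_t .$$

As $\epsilon\to0$, we have $u^W_{ab}\to s_{t,a}v_t$, where $t$ is the lowest common ancestor of $a$ and $b$. Hence $P$ is $\gamma'$-separable for every $\gamma'<\gamma$, and $\inf_W\mathcal R_\gamma(W)=0$.

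### 2.2 The Aggregation Operator

We use pairwise scores. A decision function assigns to $x$ an antisymmetric matrix $g(x)\in\mathbb R^{d\times d}$. An antisymmetric array $U=(u_{ab})$ of vectors in $\mathcal H$ defines the decision function $g_{ab}(x)=\langle u_{ab},\phi(x)\rangle$.

**Definition 2 (max-over-subsets loss)** *The loss and the hypothesis associated with $g$ are*

$$L(g,y)=\max_{S\subseteq Y,\ y\in S}\ \frac2{|S|}\sum_{c\in S\setminus\{y\}}(1-g_{yc}),\qquad h_g(x)=\arg\min_{y}L(g(x),y).$$

*We write $\mathcal R_L(g)$ or $\mathcal R_L(U)$ for the expected loss.*

A maximizing set contains no negative term, so $L$ aggregates the margin violations $v_c=[1-g_{yc}]_+$. It is convex and 2-Lipschitz in the maximum norm, and

$$\max_{c\ne y}v_c\le L(g,y)\le2\max_{c\ne y}v_c.\tag{1}$$

It is also the value of a small linear program:

$$L(g,y)=\max_{q\in Q_y}\sum_{c\ne y}q_c(1-g_{yc}),\qquad Q_y=\Big\{q\ge0\ \Big|\ q_c+\sum_{p\ne y}q_p\le2\ \text{ for all }c\ne y\Big\}.\tag{2}$$

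Indeed, decomposing $q\in Q_y$ into its level sets gives $q=\sum_jt_j\mathbf 1_{T_j}$ with $\sum_jt_j(|T_j|+1)=\sum_c q_c+\max_c q_c\le2$. Thus $Q_y$ is the convex hull of the vectors $2\cdot\mathbf 1_T/(|T|+1)$ with $T\subseteq Y\setminus\{y\}$.

### 2.3 A New Multi-class SVM

The parameter $\theta=(K,M_1,\dots,M_d)$ consists of a positive definite *label kernel* $K\in\mathbb R^{d\times d}$ with unit diagonal and linear maps $M_a:\mathbb R^d\to\mathcal H$. With the standard basis $e_1,\dots,e_d$, define

$$u_{ab}(\theta)=M_ae_b-M_be_a,\qquad \nu_a(\theta)=\|M_aK^{-1/2}\|_F^2 .$$

Let $g_\theta$ be the corresponding decision function.

**Definition 3 (geometric margin SVM)** *For $B,C>0$, the GM-SVM solves*

$$\min_{\theta\in\Theta_B}\ \Omega(\theta)+C\sum_{i=1}^\ell L(g_\theta(x_i),y_i),\qquad \Omega(\theta)=\frac12\sum_{a=1}^d\nu_a(\theta)-B^2\ln\det K,\tag{3}$$

*where $\Theta_B=\{\theta\mid\nu_a(\theta)\le B^2\text{ for all }a\}$. We denote its decision function by $\hat g$ and its hypothesis by $\hat h=h_{\hat g}$.*

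Since $\det K\le1$, we have $\Omega\ge0$. For $d=2$, the loss is the hinge loss and $\Omega\ge\|u_{12}\|^2/4$. Equality is attained with $K=I$, $M_1e_2=-M_2e_1$, and $M_ae_a=0$. So (3) is then the binary SVM restricted to $\|u_{12}\|\le2B$.

### 2.4 The Training Problem

For fixed $K$ and without the constraints on $\nu_a$, problem (3) is a quadratic program with $d-1$ dual variables per example. In the notation of Doğan et al. (2016), its kernel modifier is

$$\delta_{y,y'}K_{p,q}+\delta_{p,q}K_{y,y'}-\delta_{y,q}K_{p,y'}-\delta_{p,y'}K_{y,q}.$$

Up to scaling, $K=I$ gives the OVO regularizer, and the all-ones matrix (a limiting case) gives that of the WW and CS machines. The GM-SVM learns this coupling from the data.

Composing each $M_a$ with the orthogonal projection onto the span of the $\phi(x_i)$ preserves the training losses and does not increase $\nu_a$. Hence (3) depends on the inputs only through the kernel matrix and has $O(d^2\ell)$ parameters. A minimizer exists, because on a sublevel set $\det K$ is bounded away from zero and the $M_a$ are bounded.

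Schur complements express the bounds on $\nu_a$ as linear matrix inequalities, and the dual of (2) expresses the loss by linear constraints. Training is therefore a determinant maximization problem of polynomial size, to which polynomial interior-point methods apply (Vandenberghe et al., 1998).

## 3. Consistency and Sample Complexity

We first relate the loss to the 0-1 risk. We then show that the unit normals of every linear classifier are cheap to represent, and that the regularizer makes training stable.

### 3.1 Fisher Consistency

**Lemma 4** *We have $\min_g\mathcal R_L(g)=2\mathcal R^*$ over all measurable decision functions, and every such $g$ satisfies*

$$\mathcal R(h_g)\le\mathcal R_L(g),\qquad \mathcal R(h_g)-\mathcal R^*\le\frac d2\big(\mathcal R_L(g)-2\mathcal R^*\big).$$

**Proof** Fix $x$, write $h=h_g(x)$, and let $p$ be the vector of conditional class probabilities. Use the same non-empty set $S$ in Definition 2 for all $y\in S$. By antisymmetry the scores cancel, which gives

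$$\sum_{y\in S}L(g,y)\ge2(|S|-1).\tag{4}$$

For $y\ne h$, the choice $S=\{y,h\}$ yields $L(g,y)\ge1$. This proves the first inequality.

Let $\pi_y=[1-L(g,y)/2]_+$. Applying (4) to the support of $\pi$ shows $\sum_y\pi_y\le1$. Increase the largest entry $\pi_h$ until $\pi$ is a probability vector. Then $\pi_h\ge1/d$, and

$$\sum_yp_yL(g,y)\ge2\Big(1-\sum_yp_y\pi_y\Big)\ge2(1-p_{\max})+\frac2d(p_{\max}-p_h).$$

Integration gives the second inequality.

Finally, let $y^*$ be a most probable class and set $g_{ab}=\delta_{a,y^*}-\delta_{b,y^*}$. Then $L(g,y^*)=0$ and $L(g,y)=2$ for $y\ne y^*$, so the value $2\mathcal R^*$ is attained. ■

### 3.2 Factorization of the Unit Normals

**Definition 5 (factorization norm)** *A factorization of an antisymmetric array $U$ consists of vectors $z_1,\dots,z_d$ in a finite-dimensional Euclidean space and linear maps $A_1,\dots,A_d$ from that space to $\mathcal H$, such that $u_{ab}=A_az_b-A_bz_a$. We set*

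$$\|U\|_\diamond=\inf\ \max_a\|A_a\|_F\cdot\max_b\|z_b\|,$$

*where the infimum is over all factorizations.*

Two factorizations can be mixed by taking their direct sum with weights $\sqrt t$ and $\sqrt{1-t}$. This forms the convex combinations of the arrays, of the values $\|A_a\|_F^2$, and of the values $\|z_b\|^2$. It follows that $\|\cdot\|_\diamond$ is a norm.

The choice $z_b=e_b$, $A_ae_b=u_{ab}/2$ gives $\|U\|_\diamond\le\frac12\sqrt d\,\max_{a,b}\|u_{ab}\|$. For the unit normals of a linear classifier, $\sqrt d$ can be replaced by $\log d$.

**Lemma 6** *For all pairwise distinct $w_1,\dots,w_d\in\mathcal H$, we have $\|U^W\|_\diamond\le3m+1\le4m$.*

**Proof** For $\epsilon>0$, let $D_{ab}=\|w_a-w_b\|+\epsilon$ and $u_{ab}=(w_a-w_b)/D_{ab}$. By continuity of the norm it suffices to bound this array $U$. Note that $\|u_{ab}\|\le1$. We first show that for every strictly positive probability vector $r$ there is a factorization with

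$$\sum_ar_a\big(\|A_a\|_F^2+\|z_a\|^2\big)\le3m+1.\tag{5}$$

Let $\psi_a=\sqrt{r_a}$, and let $\circ$ denote the entrywise product.

*Step 1: an obstacle problem.* For $\lambda>0$, let $\Xi$ minimize the strongly convex function

$$\tfrac12\langle\Xi,D\circ\Xi\rangle-\langle\psi\psi^T-\lambda I,\Xi\rangle$$

over the positive semi-definite $d\times d$ matrices. Put $G=\psi\psi^T-D\circ\Xi$. The optimality conditions are $\lambda I-G\succeq0$ and $(\lambda I-G)\Xi=0$. So $G$ acts as $\lambda I$ on the range of $\Xi$, and by symmetry it leaves the kernel of $\Xi$ invariant.

Write $\Xi=\sum_j\xi_j\xi_j^T$ and let $\Xi v=0$. The numbers $t_{ja}=\xi_{ja}v_a$ satisfy $\sum_at_{ja}=0$. Euclidean distances are conditionally negative definite, that is, $\sum_{a,b}t_at_b\|w_a-w_b\|\le0$ whenever $\sum_at_a=0$ (Schoenberg, 1938). Therefore

$$v^T(D\circ\Xi)v=\sum_j\sum_{a,b}D_{ab}t_{ja}t_{jb}\le0,$$

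and $v^TGv\ge0$. We conclude that $0\preceq G\preceq\lambda I$. Since $\operatorname{tr}G=1-\epsilon\operatorname{tr}\Xi\le1$, it follows that

$$\operatorname{rank}\Xi\le1/\lambda,\qquad\|G\|_F^2\le\lambda.\tag{6}$$

*Step 2: a dyadic decomposition.* For $k=1,\dots,m$, let $\Xi_k$ and $G_k$ belong to $\lambda=2^{-k}$. Set $\Xi_0=0$ and $G_0=\psi\psi^T$, which satisfy (6) with $\lambda=1$. Then $\psi_a\psi_bu_{ab}=\sum_{k=1}^{m+1}T^k_{ab}$, where

$$T^k_{ab}=(G_{k-1}-G_k)_{ab}\,u_{ab}=(\Xi_k-\Xi_{k-1})_{ab}\,(w_a-w_b)\quad(k\le m),\qquad T^{m+1}_{ab}=(G_m)_{ab}\,u_{ab}.$$

Fix an orthonormal basis of the span of the $w_a$. Let $T^{k,j}$ be the real antisymmetric matrix formed by the $j$-th coordinates of the $T^k_{ab}$.

For $k\le m$, let $\Pi$ be the orthogonal projection onto the range of $\Xi_k-\Xi_{k-1}$. Its rank is at most $3\cdot2^{k-1}$. The matrix $T^{k,j}$ is the commutator of a diagonal matrix with $\Xi_k-\Xi_{k-1}$, so $(I-\Pi)T^{k,j}(I-\Pi)=0$. Consequently $N^{k,j}=(I-\Pi/2)\,T^{k,j}\,\Pi$ satisfies

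$$T^{k,j}=N^{k,j}-(N^{k,j})^T,\qquad\|N^{k,j}\|_F^2\le\tfrac12\|T^{k,j}\|_F^2.$$

By (6) and $\langle G_{k-1},G_k\rangle\ge0$,

$$\sum_j\|T^{k,j}\|_F^2\le\|G_{k-1}-G_k\|_F^2\le3\cdot2^{-k}.$$

Stack the $N^{k,j}$ into a matrix $N^k$ with rows $(a,j)$ and columns $b$. Its rank is at most that of $\Pi$. Its trace norm is therefore at most $\big(3\cdot2^{k-1}\cdot\tfrac32\cdot2^{-k}\big)^{1/2}=3/2$.

For the last term take $N^{m+1,j}=T^{m+1,j}/2$. The stacked matrix has $d$ columns, so its trace norm is at most $\frac12(d\,2^{-m})^{1/2}\le1/2$.

Thus $N=\sum_kN^k$ has trace norm at most $(3m+1)/2$. Its singular value decomposition gives $N=A'Z'$ with $\|A'\|_F^2+\|Z'\|_F^2\le3m+1$. Let $A_a$ be the block of rows $(a,\cdot)$ of $A'$ divided by $\psi_a$, and let $z_b$ be column $b$ of $Z'$ divided by $\psi_b$. This is a factorization of $U$ satisfying (5).

*Step 3: from averages to maxima.* Let $\mathcal C$ be the set of $t\in\mathbb R^d$ for which some factorization of $U$ has $\|A_a\|_F^2+\|z_a\|^2\le t_a$ for all $a$. Mixing shows that $\mathcal C$ is convex. Let $\beta>3m+1$, and suppose that $\mathcal C$ does not meet $(-\infty,\beta)^d$. Separation yields a probability vector $r$ with $\langle r,t\rangle\ge\beta$ on $\mathcal C$. The elements of $\mathcal C$ are non-negative, so mixing $r$ with a small multiple of the uniform distribution contradicts (5). Hence some factorization has all $\|A_a\|_F^2$ and $\|z_b\|^2$ below $\beta$, and $\|U\|_\diamond\le\beta$. ■

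### 3.3 Stability

The log-determinant term lets the regularizer control each pairwise classifier with a constant that does not depend on $d$.

**Lemma 7** *The set $\Theta_B$ is convex and $\Omega$ is strictly convex. If $F$ is a real-valued convex function and $\theta^*$ minimizes $\Omega+F$ over $\Theta_B$, then for all $\theta\in\Theta_B$*

$$(\Omega+F)(\theta)\ge(\Omega+F)(\theta^*)+\frac1{12}\max_{a,b}\|u_{ab}(\theta)-u_{ab}(\theta^*)\|^2 .$$

**Proof** Consider a line through $\theta$ with direction $(\dot K,\dot M_1,\dots,\dot M_d)$. Put

$$E_a=(\dot M_a-M_aK^{-1}\dot K)K^{-1/2},\qquad\Gamma=K^{-1/2}\dot KK^{-1/2}.$$

Differentiating twice gives $\nu_a''=2\|E_a\|_F^2$ and $(-\ln\det K)''=\|\Gamma\|_F^2$. Hence each $\nu_a$ is convex, and

$$\Omega''=\sum_a\|E_a\|_F^2+B^2\|\Gamma\|_F^2$$

vanishes only for the zero direction.

We have $\dot M_a=(E_a+M_aK^{-1/2}\Gamma)K^{1/2}$ and $\|K^{1/2}e_b\|=1$. On $\Theta_B$ this implies $\|\dot M_ae_b\|\le\|E_a\|_F+B\|\Gamma\|_F$. For $a\ne b$, the Cauchy–Schwarz inequality gives

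$$\|\dot u_{ab}\|^2\le\big(\|E_a\|_F+\|E_b\|_F+2B\|\Gamma\|_F\big)^2\le6\,\Omega''.$$

On the segment from $\theta^*$ to $\theta$, parameterized by $[0,1]$, the function $\Omega+F$ is therefore strongly convex with modulus $\frac16\max_{a,b}\|u_{ab}(\theta)-u_{ab}(\theta^*)\|^2$. It is minimal at $0$, and the claim follows. ■

### 3.4 Risk Bounds and Universal Consistency

**Theorem 8** *Let $0<C\le1/12$ and $B>0$. For every distribution $P$ and every antisymmetric array $U$ with $\|U\|_\diamond\le B/3$, the GM-SVM satisfies*

$$\mathbb E\,\mathcal R_L(\hat g)\le(1+12C)\,\mathcal R_L(U)+\frac{6\,dB^2}{5\,C(\ell+1)}.$$

**Proof** Put $s=12C\le1$. We first represent the array $(1+s)U$ in $\Theta_B$. Its norm is at most $2B/3<B/\sqrt2$, so it has a factorization with $\|z_b\|\le1$ and $\|A_a\|_F^2\le B^2/2$. Let $Z$ have columns $z_b$, and define $\theta^\circ$ by

$$K=\tfrac12\big(Z^TZ+\operatorname{diag}(2-\|z_b\|^2)\big),\qquad M_a=A_aZ.$$

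The matrix $K$ has unit diagonal and satisfies $K\succeq Z^TZ/2$ and $K\succeq I/2$. Hence $\nu_a\le2\|A_a\|_F^2\le B^2$ and $\det K\ge2^{-d}$. So $\theta^\circ\in\Theta_B$ represents $(1+s)U$, and

$$\Omega(\theta^\circ)\le(\tfrac12+\ln2)\,dB^2\le\tfrac65dB^2 .$$

Now take $\ell+1$ examples and let $L_i$ be the loss on the $i$-th. Let $\hat\theta$ solve (3) on all of them. Let $\theta^i$ minimize the leave-one-out objective $J^i=\Omega+C\sum_{j\ne i}L_j$ over $\Theta_B$.

By (2) and the sum rule for subdifferentials, there are $q_i\in Q_{y_i}$ such that the affine functions

$$\lambda_i(\theta)=\sum_{c\ne y_i}q_{ic}\big(1-\langle u_{y_ic}(\theta),\phi(x_i)\rangle\big)$$

satisfy $\lambda_i\le L_i$ with equality at $\hat\theta$, and $\hat\theta$ minimizes $\Omega+C\sum_i\lambda_i$ over $\Theta_B$. It then also minimizes $J^i+C\lambda_i$.

Let $\alpha_i=\sum_cq_{ic}$ and $\varepsilon_i=\max_{a,b}\|u_{ab}(\hat\theta)-u_{ab}(\theta^i)\|$. Apply Lemma 7 to $J^i$ and to $J^i+C\lambda_i$, and add the two inequalities:

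$$\varepsilon_i^2/6\le C\big(\lambda_i(\theta^i)-\lambda_i(\hat\theta)\big)\le C\alpha_i\varepsilon_i .$$

Thus $\varepsilon_i\le6C\alpha_i$. Since the loss is 2-Lipschitz,

$$L_i(\theta^i)\le L_i(\hat\theta)+s\alpha_i.\tag{7}$$

Because $\theta^\circ$ represents $(1+s)U$, we have $\lambda_i(\theta^\circ)\le(1+s)L_i(U)-s\alpha_i$. The optimality of $\hat\theta$ and $\Omega\ge0$ give

$$\sum_iL_i(\hat\theta)\le\frac{\Omega(\theta^\circ)}C+\sum_i\big((1+s)L_i(U)-s\alpha_i\big).$$

Combining this with (7) cancels the $\alpha_i$:

$$\sum_iL_i(\theta^i)\le(1+s)\sum_iL_i(U)+\frac{6\,dB^2}{5\,C}.$$

Each $\theta^i$ is trained on $\ell$ examples independent of $(x_i,y_i)$. Taking expectations and dividing by $\ell+1$ completes the proof. ■

The main result now follows.

**Theorem 9** *Let $\gamma>0$, $B=12m/\gamma$, and $0<C\le1/12$. For every distribution $P$, the GM-SVM satisfies*

$$\mathbb E\,\mathcal R(\hat h)\le(1+12C)\inf_W\mathcal R_L(U^W/\gamma)+\frac{173\,d\,m^2}{C\gamma^2\ell}.$$

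*In particular, for $C=1/12$,*

$$\mathbb E\,\mathcal R(\hat h)\le4\inf_W\mathcal R_\gamma(W)+\frac{2076\,d\,\lceil\log_2d\rceil^2}{\gamma^2\ell}.$$

*The infima are over all pairwise distinct $w_1,\dots,w_d\in\mathcal H$, with no restriction on their norms.*

**Proof** Lemma 6 gives $\|U^W/\gamma\|_\diamond\le B/3$ for every $W$. Theorem 8 and Lemma 4 yield the first bound. By (1), $\mathcal R_L(U^W/\gamma)\le2\mathcal R_\gamma(W)$, which yields the second. ■

The first term vanishes for $\gamma$-separable problems and for problems solved by any label tree with margin $\gamma$. If a fraction $\eta$ of such a distribution is replaced arbitrarily, the first term of the second bound is at most $4\eta(1+1/\gamma)$. So the effect of noise does not grow with the number of classes.

If a linear classifier has $\rho_W>0$ almost surely, then $\mathcal R_\gamma(W)\to0$ as $\gamma\to0$. The expected risk therefore tends to zero when $\gamma\to0$ and $\gamma^2\ell\to\infty$. This includes the noise-free circle problem with the linear kernel, on which Doğan et al. (2016) observed their Fisher consistent machines to fail.

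**Theorem 10** *Suppose the functions $\langle w,\phi(\cdot)\rangle$, $w\in\mathcal H$, are dense in $L^1(P_X)$. Let $B_\ell\to\infty$, $C_\ell\to0$, and $B_\ell^2/(\ell C_\ell)\to0$. Then $\mathbb E\,\mathcal R(\hat h)\to\mathcal R^*$. In particular, with these parameters the GM-SVM is universally consistent for a universal kernel on a compact metric space.*

**Proof** For fixed $U$, Theorem 8 applies for all large $\ell$ and gives $\limsup_\ell\mathbb E\,\mathcal R_L(\hat g)\le\mathcal R_L(U)$. The minimizer in Lemma 4 is bounded and $L$ is Lipschitz, so density implies $\inf_U\mathcal R_L(U)=2\mathcal R^*$. The second inequality of Lemma 4 finishes the proof. ■

## 4. Comparison with Existing Machines

In the following problems, every machine uses the feature map in which the large geometric margin is present.

### 4.1 Machines with One Score per Class

We call a machine *standard* if it predicts $\arg\max_cf_c(x)$ with $f_c(x)=\langle w_c,\phi(x)\rangle$ and is trained by minimizing

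$$\frac12\sum_c\|w_c\|^2+C\sum_iL_0(f(x_i),y_i).$$

Here $L_0:\mathbb R^d\times Y\to\mathbb R$ is convex in its first argument and invariant under relabeling of the classes. We require one of two conditions:

- (a) The sum-to-zero constraint $\sum_cw_c=0$ is imposed.
- (b) No constraint is imposed, and $L_0(f,y)$ is non-increasing in $f_y$ and non-decreasing in $f_c$ for $c\ne y$.

This covers the offset-free versions of all nine machines compared by Doğan et al. (2016), their squared hinge variants, and regularized multinomial logistic regression.

**Theorem 11** *For all $d\ge3$ and $\ell\ge1$ there is a finitely supported, $1/20$-separable distribution on which every standard machine trained on $\ell$ examples has expected risk at least $\kappa^4/256$, where*

$$\kappa=\left[1-\frac{\log_2\big(15+\log_2(d\ell^3)\big)}{\lfloor\log_2(d-1)\rfloor}\right]_+.$$

*This remains true if $L_0$ and $C$ are chosen after seeing the training data. In particular, for fixed $\delta\in(0,1)$, sufficiently large $d$, and $\ell\le2^{d^{1-\delta}}$, the expected risk is at least $\delta^4/300$.*

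The problem is a priority rule: the label is the first class whose feature is switched on. We show that a linear classifier can respect a priority only by doubling a weight, while the machine can produce only $O(\log(d\ell))$ doublings. The multi-scale choice of pairs is related to the construction of Erdős et al. (1975). Private coordinates are a standard way to model slack (Freund and Schapire, 1999).

**Proof** *Step 1: the distribution.* Let $n=\lfloor\log_2(d-1)\rfloor$. Regard the classes $1,\dots,2^n$ as the leaves of a complete binary tree, ordered from left to right. To draw a pair $a<b$, choose a depth in $\{0,\dots,n-1\}$ and a node of that depth uniformly. Then choose $a$ from its left subtree and $b$ from its right subtree, uniformly and independently.

Let $e_0,\dots,e_d$ be orthonormal and let $\tau=1/(400\,\ell^2\sqrt d)$. With probability $1/2$, take the *anchor* $\xi=e_d$ with label $d$. Otherwise draw a pair $(a,b)$ and choose one of the following six points uniformly:

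| $\xi$ | label |
|---|---|
| $e_0+e_a\pm6e_b$ | $a$ |
| $e_0+e_b\pm\tau e_d$ | $b$ |
| $e_0$ and $e_0-e_a$ | $d$ |

The feature vector is $\phi=(\xi+e'_j)/7$. The *private* direction $e'_j$ is drawn independently and uniformly from $2(\ell+1)^2$ further orthonormal vectors. Note that $\|\xi\|\le7$ and $\|\phi\|\le1$.

Consider the label tree that tests $c=1,\dots,d-1$ in turn, returns the first $c$ with $\langle e_c-e_0/2-e_d/2,\phi\rangle>0$, and otherwise returns $d$. It is correct with margin at least $(1-\tau)/(14\sqrt{3/2})>1/20$. By Section 2.1, the distribution is $1/20$-separable.

Let $\mathcal E$ be the event that the training set contains an anchor and that the training points and the test point all have different private directions. It has probability at least $\frac12\cdot\frac34$ and is independent of the vector $\xi$ and the label of the test point. We argue on $\mathcal E$, simultaneously for all $L_0$ and $C$.

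*Step 2: removing the private coordinates.* Absorb $C$ and the factor $1/7$ into $L_0$. Let $V$ be the sum-to-zero subspace of $\mathbb R^d$ in case (a), and $V=\mathbb R^d$ in case (b). Minimizing over the weights of the private directions replaces the loss by its Moreau envelope

$$\tilde L(f,y)=\min_{v\in V}\ \tfrac12\|v\|^2+L_0(f+v,y),\qquad f\in V.$$

This function is convex, has a 1-Lipschitz gradient on $V$, and is invariant under relabeling. In case (b) it inherits the monotonicity of $L_0$.

The remaining weights form a matrix $\mathbf W$ with columns in $V$. It minimizes $\frac12\|\mathbf W\|_F^2+\sum_i\tilde L(\mathbf W\xi_i,y_i)$, so

$$\mathbf W=-\sum_i\nabla\tilde L(\mathbf W\xi_i,y_i)\,\xi_i^T.\tag{8}$$

The scores of the test point are $\mathbf W\xi$, because unseen private directions get weight zero.

By symmetry, $s=\|\nabla\tilde L(0,y)\|$ does not depend on $y$. The objective is 1-strongly convex, and its gradient at zero has norm at most $7\ell s$. Hence

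$$\|\mathbf W\|_F\le7\ell s,\qquad\|\nabla\tilde L(\mathbf W\xi_i,y_i)\|\le s+49\ell s\le50\ell s.\tag{9}$$

If $s=0$, the prediction is constant and every pair has a misclassified point among its six. We may therefore assume $s>0$ in Steps 3 to 5.

*Step 3: the weights of the anchor.* Let $v=\mathbf We_d$, and let $n_0\ge1$ be the number of anchors in the training set. By (8) and (9),

$$\|v+n_0\nabla\tilde L(v,d)\|\le50\,\tau\ell^2s=\frac s{8\sqrt d}.$$

Let $v^\circ\in V$ be the unique solution of $v^\circ+n_0\nabla\tilde L(v^\circ,d)=0$. Monotonicity of the gradient gives $\|v-v^\circ\|\le s/(8\sqrt d)$. Moreover, $\|v^\circ\|\ge\|\nabla\tilde L(v^\circ,d)\|\ge s-\|v^\circ\|$, so $\|v^\circ\|\ge s/2$.

By uniqueness and symmetry, $v^\circ=(\beta,\dots,\beta,\alpha)$. In both cases (a) and (b) we have $\alpha\beta\le0$. Hence $|\alpha-\beta|\ge s/(2\sqrt d)$, and

$$|v_b-v_d|\ge\frac s{4\sqrt d}\qquad\text{for all }b<d.\tag{10}$$

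*Step 4: a correct pair doubles a weight.* Define the linear functions $F_c(\xi)=(\mathbf W\xi)_c-(\mathbf W\xi)_d$. Put $\sigma_c=F_c(e_c)$ and $\sigma_{\min}=\tau s/(4\sqrt d)$. Suppose that all six points of the pair $(a,b)$ are classified correctly.

The two points with label $d$ give $F_a(e_0)\le0$, $F_b(e_0)\le0$, and $F_b(e_a)\ge F_b(e_0)$.

The two points with label $b$, together with (10), give $F_b(e_0)+\sigma_b\ge\tau|F_b(e_d)|\ge\sigma_{\min}$. Hence $\sigma_b\ge\sigma_{\min}$ and $F_b(e_0)\ge-\sigma_b$.

The two points with label $a$ give $F_a(e_0+e_a+6e_b)\ge F_b(e_0+e_a+6e_b)$ and $F_a(e_0+e_a-6e_b)\ge0$. Adding these,

$$2\sigma_a\ge2F_a(e_0+e_a)\ge F_b(e_0)+F_b(e_a)+6\sigma_b\ge4\sigma_b .$$

The levels $t(c)=\lfloor\log_2\max\{1,\sigma_c/\sigma_{\min}\}\rfloor$ therefore satisfy $t(a)>t(b)$. By (9), $\sigma_c\le10\ell s=16000\,d\ell^3\sigma_{\min}$. So $t$ takes at most $R=15+\log_2(d\ell^3)$ values.

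*Step 5: few levels cannot order most pairs.* At an inner node of the complete binary tree, let $p_0$ and $p_1$ be the distributions of $t$ on the leaves of the two subtrees. Put $\omega_k=\min\{p_0(k),p_1(k)\}$ and $\eta=\frac12\sum_k\omega_k$. For a pair drawn at this node,

$$\Pr[t(a)\le t(b)]\ge\sum_{k\le k'}\omega_k\omega_{k'}\ge2\eta^2.$$

The number $\eta$ is the Bayes error for guessing the subtree of a uniform leaf below the node from its level. By Fano's inequality, the conditional entropy of the subtree is at most the binary entropy of $\eta$, which is at most $2\sqrt\eta$ bits.

For a uniform leaf $c$ of the whole tree, the chain rule along the path from the root gives

$$n-\log_2R\le H(c\mid t(c))\le n\,\mathbb E[2\sqrt\eta],$$

where the node is drawn as in Step 1. Thus $\mathbb E\sqrt\eta\ge\kappa/2$. By Jensen's inequality, $\Pr[t(a)\le t(b)]\ge2(\kappa/2)^4=\kappa^4/8$.

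In every case, a random pair has a misclassified point with probability at least $\kappa^4/8$. The expected risk is thus at least $\frac38\cdot\frac1{12}\cdot\frac{\kappa^4}8=\kappa^4/256$. Finally, $\ell\le2^{d^{1-\delta}}$ implies $\kappa\ge\delta-o(1)$ as $d\to\infty$. ■

### 4.2 The One-vs-one Scheme

The OVO scheme gives each pair of classes its own scale, but shares nothing between pairs. We consider binary hinge loss SVMs without offset, with an arbitrary $C>0$ for each pair. We allow every decision rule that returns a class winning all of its duels whenever such a class exists. Voting and the decision DAG of Platt et al. (2000) are of this kind.

**Theorem 12** *For even $d$ there is a $1/10$-separable distribution on which OVO has expected risk at least $1/20$ whenever $15\,d\ln(10d)\le\ell\le d^2$.*

**Proof** Draw $a\le d/2$ and $b>d/2$ uniformly and independently. With probability $1/10$ the example is $(e_a+2e_b)/\sqrt5$ with label $a$. Otherwise it is $e_b/\sqrt5$ with label $b$. The weights $w_a=4e_a$ and $w_b=e_b$ have geometric margin at least $1/\sqrt{85}>1/10$. In what follows, we absorb the factor $\sqrt5$ into $C$.

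Let $\ell_c$ be the number of training examples of class $c$. Its mean is $\lambda=\ell/(5d)$ for $c\le d/2$ and $9\lambda$ otherwise. By Chernoff bounds, with probability at least $1-de^{-\lambda/3}\ge9/10$ we have $\ell_c<2\lambda$ for all $c\le d/2$ and $\ell_c>4\lambda$ for all $c>d/2$. A given point $x=e_a+2e_b$ occurs in the training set with probability at most $2\ell/(5d^2)\le2/5$. So with probability at least $1/2$, the bounds on the counts hold and $x$ is unseen. We show that $b$ then wins all of its duels at $x$.

The weight vector for $b$ against $c$ is $u=\beta e_b-\sum_{i:y_i=c}\alpha_ix_i$ with $0\le\alpha_i\le C$. By the optimality conditions, $\langle u,e_b\rangle\ge1$ or $\beta=C\ell_b$. In the second case $\langle u,e_b\rangle$ equals $C\ell_b$ if $c>d/2$, and is at least $C(\ell_b-2\ell_c)$ otherwise. Hence always $\langle u,e_b\rangle>0$. For $c\ne a$ we have $\langle u,e_a\rangle=0$, so $b$ wins.

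For $c=a$, all training examples of class $a$ are orthogonal to $e_b$. Thus $\beta=\langle u,e_b\rangle\ge\min\{1,C\ell_b\}$. Let $\alpha=\sum_i\alpha_i\le C\ell_a$. If some $\alpha_i>0$, then $1\ge-\langle u,x_i\rangle\ge\alpha$. Hence $\alpha\le\beta$ and $\langle u,x\rangle=2\beta-\alpha>0$.

The points $e_a+2e_b$ have total mass $1/10$, which proves the claim. ■

### 4.3 Arbitrary Learners

A standard shattering argument shows that the second term of Theorem 9 is nearly optimal.

**Theorem 13** *Let $\mathcal H$ be infinite-dimensional, $0<\gamma\le1/3$, and $\ell\ge d/\gamma^2$. For every learner there is a $\gamma$-separable distribution on the unit ball of $\mathcal H$ on which its expected risk is at least $d/(80\gamma^2\ell)$.*

**Proof** Let $k=\lfloor1/(2\gamma^2)\rfloor$. For orthonormal vectors $e_j$ and $e_{j,i}$, consider the $N=k\lfloor d/2\rfloor$ points $(e_j+e_{j,i})/\sqrt2$ with $j\le\lfloor d/2\rfloor$ and $i\le k$. Given signs $s_{j,i}$, label such a point $2j-1$ if $s_{j,i}=1$ and $2j$ otherwise.

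Put $v_j=k^{-1/2}\sum_is_{j,i}e_{j,i}$, $w_{2j-1}=e_j+v_j$, and $w_{2j}=e_j-v_j$. If $d$ is odd, put $w_d=0$. The margin against the partner class is $1/\sqrt{2k}\ge\gamma$. Against every other class it is at least $1/\sqrt8\ge\gamma$.

Give mass $1/(2\ell)$ to each of $N-1$ points and the remaining mass to the last. Draw the signs uniformly. Each of the $N-1$ points is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. For some choice of signs the expected risk is thus at least $(N-1)/(8\ell)$. Since $N\ge4$, $k\ge2/(5\gamma^2)$, and $\lfloor d/2\rfloor\ge d/3$, we have $N-1\ge d/(10\gamma^2)$. ■

### 4.4 Discussion

Table 1 collects the results.

| machine | sample size | range | source |
|---|---|---|---|
| standard machines, including WW, CS, LLW, and OVA | at least $2^{d^{1-\delta}}$ | $\varepsilon<\delta^4/300$ | Theorem 11 |
| OVO | at least $d^2$ | $\varepsilon<1/20$, $d$ even | Theorem 12 |
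| GM-SVM | $O(d\log^2d/\varepsilon)$ | all $\varepsilon$ | Theorem 9 |
| any learner | $\Omega(d/\varepsilon)$ | $\varepsilon\le1/200$ | Theorem 13 |

Table 1: Number of examples beyond which the expected risk stays below $\varepsilon$ on all $1/20$-separable problems. Here $\delta\in(0,1)$ is fixed, $d$ is large, and the SVMs have no offset terms.

Theorem 11 holds for a whole family of convex losses at once. Within this family, changing the margin function or the aggregation operator cannot remove the obstacle. The GM-SVM avoids it by changing the regularizer and predicting from pairwise scores. Its hypothesis is in general not the arg max of $d$ linear functions.

The lower bounds are worst-case statements for a given kernel. The distribution in Theorem 11 depends on $\ell$ and has dimension larger than $\ell$. This is the regime in which generalization has to come from the margin.

## 5. Conclusion

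The large-margin guarantee of the binary SVM extends to many classes with its geometric meaning intact. For features in the unit ball, one convex kernel machine competes with the geometric hinge risk of every linear classifier and with every large-margin label tree. It needs a number of examples nearly linear in the number of classes. It also reduces to a norm-constrained binary SVM for two classes, uses a Fisher consistent loss, and is universally consistent under the conditions of Theorem 10.

The same criterion separates the known approaches. For a given kernel and without offsets, machines with one score per class and the usual regularizer can need almost exponentially many examples, and independent pairwise SVMs can need quadratically many. When the classes are numerous and may follow an unknown hierarchy, the theory favors learning the coupling between pairwise classifiers.

We have not optimized the constants or evaluated the machine empirically. Its training problem is polynomial in size but more expensive than that of the WW machine, so a decomposition solver would be useful. It remains open whether an efficient learner can remove the factor $\log^2d$.
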